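# When Does Sporadic Gradient Tracking Save Communication?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sporadic Gradient Tracking (Spod-GT) lets each directed link transmit with its own probability, so each iteration uses fewer transmissions. We ask whether the whole run does, and answer this at high accuracy for smooth non-convex losses. With the default mixing weights on a directed graph of bounded degree, no choice of probabilities saves more than a constant factor over keeping every link on. On a $d$-regular bidirectional graph with common probability $p\le 1/2$, the number of transmissions is multiplied by $\Theta(p+R/d)$, where $R$ is the average effective resistance. For $m$ clients, this is an increase of order $\log m$ on a two-dimensional torus and of order $m$ on a ring. If the two directions of an edge have different probabilities, the increase can be exponential, and we determine its exponent on every tree. For symmetric probabilities, we also determine how small the mixing weights must be to recover the savings.

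## 1 Introduction

In decentralized federated learning, clients train a common model by exchanging messages over a graph. A common economy is to use each link in only a random fraction of the iterations. With doubly stochastic mixing, the leading term of the iteration count does not depend on the network [2, 3]. At high accuracy, the skipped transmissions are then a real saving.

Zehtabi, Han, Hosseinalipour and Brinton [1] carried this idea to gradient tracking (GT) over directed graphs. Their algorithm, Spod-GT, gives every directed link an independent coin, which governs both the models and the trackers. The two directions of an edge are switched separately, so even a symmetric network is typically unbalanced in a given iteration. For the default weights, the analysis in [1] needs every link probability to be within $4^{-m}$ of one. This leaves the following question:

> *Once the extra iterations are counted, on which networks does Spod-GT use fewer transmissions than the same method with every link always on?*

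**Contributions.**

- We reduce the question to a noise inflation factor $\kappa$, which gives the exact leading term of the worst-case rate for all positive link probabilities (Proposition 4.6). We bound it from both sides using the expected mixing matrices (Proposition 4.7).
- If the link weights are bounded below, no assignment of probabilities on any directed graph saves more than a constant factor (Theorem 4.8).
- For symmetric probabilities, we determine $\kappa$ up to constants in terms of an electrical network (Theorem 4.9).
- For asymmetric probabilities on a tree, $\kappa$ is the square of the largest product of probability ratios along a path, up to polynomial factors (Theorem 4.10).

Throughout, the network is fixed while the target error tends to zero, and learning rates are constant and tuned to the horizon.

## 2 Related Work

Table 1 lists the closest results.

| Paper | Mixing matrices | Leading term |
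|---|---|---|
| Liang et al. [6] | static, directed | linear speedup |
| Song et al. [3] | random, doubly stochastic | linear speedup |
| Wang et al. [7] | periodic, directed | effective node count of the schedule |
| Zehtabi et al. [1] | independent links, probabilities near one | upper bound with a residual gap |
| This paper | independent links, all probabilities | exact constant, with laws in terms of the graph |

*Table 1: Non-convex guarantees for stochastic GT.*

**GT over Directed Graphs.** Spod-GT builds on AB/Push-Pull [4, 5], which has linear speedup on static networks [6]. The closest work is that of Wang, He, Alghunaim and Yuan [7]. For deterministic periodic networks that are strongly connected at every step, they express the rate through cumulative gradient weights. They also design a period-two schedule with no speedup.

Our weights $w_k$ and identity (14) are the random counterparts of theirs. Proposition 4.6 is the counterpart of their rate theorem and uses their quadratic instance. Our main results are the three theorems that evaluate the resulting constant.

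**Sporadic Communications.** Morral, Bianchi and Fort [8] showed that random row-stochastic mixing increases the asymptotic covariance of distributed stochastic approximation without tracking. Frasca and Hendrickx [9] bounded the error of random averaging by local quantities, charging the variance to the decrease in disagreement. We adapt that idea in Lemma A.1 and Appendix C.2. With tracking, the error turns out to depend on the global geometry. The sequence $\phi_k$ below is a classical absolute probability sequence [10].

**Resistances and Potentials.** Effective resistance is known to govern disagreement in consensus systems with additive noise [11, 12]. Here it governs the error of the common model, at learning rates for which disagreement is negligible. The potential in Theorem 4.10 is the one used for random walks in random environments [13].

## 3 Methodology

### 3.1 Problem Formulation

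There are $m\ge2$ clients, who minimize $F=\frac1m\sum_iF_i$. A link $e=(i,j)\in\mathcal E$, with $i\ne j$, carries data from $j$ to $i$. In sums over $e$, the letters $i,j$ always denote these endpoints.

Each link has weights $a_e,b_e>0$. The self-weights $1-\sum_{j\neq i}a_{ij}$ and $1-\sum_{i\ne j}b_{ij}$ are positive. The *default weights* of [1] are $a_{ij}=1/(1+d_i^{\rm in})$ and $b_{ij}=1/(1+d_j^{\rm out})$.

We write $u_i$ for the unit vectors of $\mathbb R^m$, and set $\partial_ef=f_i-f_j$, $\Pi=I-\mathbf 1\mathbf 1^\top/m$ and $\|f\|_\pi^2=\sum_i\pi_if_i^2$. Matrix norms are Frobenius norms. Models and gradients are row vectors.

### 3.2 Matrix Representation

Let $v_{e,k}\in\{0,1\}$ indicate a transmission on $e$ at iteration $k$, and put

$$A_k=I-\sum_ev_{e,k}a_e\,u_i(u_i-u_j)^\top,\qquad B_k=I+\sum_ev_{e,k}b_e\,(u_i-u_j)u_j^\top .$$

The rows of $X_k,Y_k,G_k$ are the clients' models, trackers and stochastic gradients. Starting from $X_0=\mathbf 1x_0$ and $Y_0=G_0$, Spod-GT runs

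$$X_{k+1}=A_kX_k-\eta\Lambda B_kY_k,\qquad Y_{k+1}=B_kY_k+G_{k+1}-G_k. \tag{1}$$

Here $\Lambda=\operatorname{diag}(\lambda_i)$ is a fixed profile of learning rates, with $0<\lambda_i\le1$.

## 4 Convergence Analysis

We give the assumptions and definitions, then two propositions, and then the main theorems. Supporting lemmas and proofs are in the appendices.

### 4.1 Assumptions and Immediate Implications

Fix $L,\Delta,\sigma>0$, $\sigma_1,\delta_0\ge0$ and $\delta_1\ge1$.

**Assumption 4.1 (Losses).** Each $\nabla F_i$ is $L$-Lipschitz, $F(x_0)-\inf F\le\Delta$, and $\|\nabla F_i\|^2\le\delta_0^2+\delta_1^2\|\nabla F\|^2$.

**Assumption 4.2 (Gradients).** Each stochastic gradient uses a fresh sample, independent of the other samples and of the links. At a point $x$, it has mean $\nabla F_i(x)$ and variance at most $\sigma^2+\sigma_1^2\|\nabla F(x)\|^2$.

Sporadic computation can be absorbed into this assumption. A client that computes with probability $p_i$ and divides by $p_i$ satisfies it with larger $\sigma,\sigma_1$. Without the division, as in [1], the gradient is unbiased for $p_iF_i$. Our lower bounds need no sporadic computation.

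**Assumption 4.3 (Links).** The graph is strongly connected. The $v_{e,k}$ are independent Bernoulli variables with means $\hat p_e\in(0,1]$.

Put $q_e=1-\hat p_e$, and let $\bar p$ be the average of the $\hat p_e$. The matrices $\hat A=\mathbb EA_k$ and $\hat B=\mathbb EB_k$ have positive probability vectors with $\hat\phi^\top\hat A=\hat\phi^\top$ and $\hat B\hat\pi=\hat\pi$. Set $\gamma=\hat\pi^\top\Lambda\hat\phi$, and let $\hat z$ be the zero-sum solution of

$$(I-\hat B^\top)\hat z=\Lambda\hat\phi-\gamma\mathbf 1. \tag{2}$$

These assumptions are in force throughout.

### 4.2 Definitions

**Definition 4.4 (Relative Cost).** Let $\mathrm{Err}_K(\eta)$ be the supremum of $\frac1K\sum_{k<K}\mathbb E\|\nabla F(\hat\phi^\top X_k)\|^2$ over all admissible problems, in any dimension. Let $K_\varepsilon$ be the least $K$ with $\inf_{\eta>0}\mathrm{Err}_K(\eta)\le\varepsilon$. Let $K_\varepsilon^{\rm on}$ be its value when all $\hat p_e=1$. The limiting ratio of expected transmission counts is

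$$\mathrm{Cost}=\lim_{\varepsilon\to0}\frac{K_\varepsilon\sum_e\hat p_e}{K_\varepsilon^{\rm on}\,|\mathcal E|}.$$

**Definition 4.5 (Inflation Factor).** Define

$$\phi_k=\lim_{t\to\infty}(A_{k+t-1}\cdots A_k)^\top\hat\phi,\qquad z_k=\sum_{t\ge0}\Pi(B_{k+t-1}\cdots B_k)^\top\Lambda\phi_{k+t},$$

$$w_k=\Lambda\phi_{k+1}+(B_k-I)^\top z_{k+1},\qquad \kappa_i=\frac{\mathbb Ew_{0,i}^2}{\gamma^2},\qquad \kappa=\frac1m\sum_i\kappa_i .$$

Lemma A.2 shows that these objects exist and that $\mathbb Ew_k=\gamma\mathbf 1$. Hence $\kappa_i\ge1$, with equality when all links are always on.

The number $w_{k,i}$ is the total weight that client $i$'s gradient from iteration $k$ receives in the eventual consensus. The tracker adds this gradient in one iteration and subtracts it in the next. If a link is active in only one of the two, the positive and negative copies end up at different clients. They keep moving the models until mixing cancels them, and $z_k$ measures this effect.

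### 4.3 Propositions

**Proposition 4.6 (Exact Leading Term).** *Put $\alpha=m\gamma\eta$. There are $C,\eta_0>0$, depending only on the network, $\Lambda$ and the constants in the assumptions, such that for all $K\ge1$ and $\eta\le\eta_0$,*

$$\mathrm{Err}_K(\eta)\le(1+C\sqrt\eta)\Big(\frac{\Delta}{\alpha K}+\frac{\alpha L\kappa\sigma^2}{2m}\Big).$$

*Moreover, $\inf_\eta\mathrm{Err}_K(\eta)\sim\sqrt{2L\Delta\kappa\sigma^2/(mK)}$ as $K\to\infty$. Consequently,*

$$K_\varepsilon\sim\frac{2L\Delta\sigma^2}{\varepsilon^2}\cdot\frac\kappa m,\qquad \mathrm{Cost}=\bar p\,\kappa .$$

*Proof.* See Appendix C.1.

The $m$ clients therefore achieve a speedup of $m/\kappa$.

From now on, $\chi\ge2$ is a regularity parameter. We write $x\lesssim y$ if $x\le\chi^cy$ for an absolute constant $c$, and $x\asymp y$ if this holds both ways. For $\omega\in(0,1]$, call the system **$(\omega,\chi)$-regular** if:

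- all link weights lie in $[\omega/\chi,\omega]$, and all self-weights are at least $\omega/\chi$;
- all $\lambda_i$ and $q_e$ are at least $1/\chi$.

No lower bound on $\hat p_e$ is imposed. Define the *imbalance* and the *overlap* by

$$\mathcal I=\sum_e\hat\pi_j\hat p_eb_e(\partial_e\hat z)^2,\qquad 
\Omega=\sum_{\ell\in\mathbb Z}\sum_{i,j=1}^m\lambda_i\lambda_j\hat\phi_i\hat\pi_j\big((\hat A^{|\ell|})_{ij}-\hat\phi_j\big)\big((\hat B^{|\ell|})_{ij}-\hat\pi_i\big).$$

**Proposition 4.7 (Two-Sided Estimate).** *In an $(\omega,\chi)$-regular system, $\mathcal V=\gamma^2\sum_i\hat\pi_i(\kappa_i-1)$ satisfies*

$$\omega\mathcal I+\omega^2\hat\phi_{\min}\Omega\ \lesssim\ \mathcal V\ \lesssim\ \omega\mathcal I+\omega^{\beta}\hat\phi_{\max}\Omega+\omega\hat\phi_{\max}\gamma .$$

*Here $\beta=2$ if the Markov chain $\hat B^\top$ is reversible, and $\beta=1$ otherwise.*

*Proof.* See Appendix C.2.

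### 4.4 Main Theorems

**Theorem 4.8 (Bounded Savings).** *Suppose that all link weights and all $\lambda_i$ are at least $1/\chi$. Then, for every strongly connected directed graph and every choice of $\hat p_e\in(0,1]$,*

$$\mathrm{Cost}\gtrsim1 .$$

*Proof.* See Appendix D.1.

For the default weights and a common learning rate, one may take $\chi$ to be the maximum degree plus one. On graphs of bounded degree, extra iterations thus use up all but a constant factor of the saving, however the probabilities are chosen.

Call the graph *bidirectional* if the reverse of every link is also a link. The two directions still use independent coins.

**Theorem 4.9 (Resistance Law).** *Let the graph be bidirectional with degrees $d_i$, and let $\hat p_{ij}=\hat p_{ji}\le1-1/\chi$ and $\lambda_i\ge1/\chi$. Let $a_{ij}=1/n_i$ and $b_{ij}=1/n_j$, where $n_i\ge1+d_i$ and $n_{\max}\le\chi n_{\min}$.*

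*Let $\mathcal L$ be the Laplacian with conductances $\hat p_{ij}$. Let $\bar R=\frac2m\operatorname{tr}\mathcal L^+$ be its effective resistance averaged over all $m^2$ pairs of clients. Then $\hat\pi_i=n_i/\sum_ln_l$, and*

$$\kappa\ \asymp\ 1+\frac{\bar R}{n_{\min}}+\frac{h^\top\mathcal L^+h}{m},\qquad h_i=m\hat\pi_i\Big(\frac{\lambda_i\hat\pi_i}{\gamma}-1\Big).$$

*Proof.* See Appendix D.2.

The default weights have $n_i=1+d_i$. The last term vanishes if $\lambda_i\propto1/n_i$, but the resistance term is present for every admissible profile.

In this family, linear speedup therefore requires $n_{\min}\gtrsim\bar R$. Conversely, $\Lambda=I$ and a common $n_i\ge\max(1+d_{\max},\bar R)$ give $\mathrm{Cost}\asymp\bar p$, the full saving. Such small weights slow down mixing, which affects only the lower-order terms in $K$.

Next we allow $\hat p_{ij}\ne\hat p_{ji}$. A *potential* is a vector $V$ with $V_j-V_i=\log(\hat p_{ij}/\hat p_{ji})$ on every link. Every bidirectional tree has one. Write $\operatorname{osc}V=\max V-\min V$.

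**Theorem 4.10 (Exponential Law).** *Let a bidirectional graph have the default weights and a potential $V$. Let $\chi$ be the largest of $m$ and all $1/\hat p_e$, $1/q_e$ and $1/\lambda_i$. Then, with an absolute implied constant,*

$$\log\kappa=2\operatorname{osc}V+O(\log\chi).$$

*The same estimate holds for $\log\mathrm{Cost}$.*

*Proof.* See Appendix D.3.

## 5 Examples

### 5.1 Setup

All examples use the default weights and $\Lambda=I$. On a $d$-regular bidirectional graph with common probability $p\le1/2$, Theorem 4.9 applies with $\chi=2$ and $h=0$. It gives

$$\mathrm{Cost}=\Theta(p+R/d) \tag{3}$$

with absolute constants, where $R$ is the average effective resistance for unit conductances.

### 5.2 Results and Discussion

**Effect of the Graph.** The first five rows of Table 2 follow from (3) and the standard Laplacian spectra. The last two are checked in Appendix E.

| Network | Order of Cost |
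|---|---|
| Complete graph | $p+m^{-2}$ |
| $d$-regular expander | $p+d^{-2}$ |
| Three-dimensional torus | $1$ |
| Two-dimensional torus | $\log m$ |
| Bidirectional ring | $m$ |
| One-way ring | $m$ |
| Bidirectional ring with chords $\{i,i+2\}$ for $i\le m/2$ | $m^2$ |

*Table 2: Transmissions relative to always-on links, uniformly in $p\le1/2$.*

In the last row the speedup is of order $p/m$, so a large network needs more iterations than a single client.

**Saturation on the Ring.** For the bidirectional ring and any $p\in(0,1)$, Appendix E proves

$$\lim_{m\to\infty}\frac m\kappa=\frac{4p(3-qt)^2}{q^2t},\qquad q=1-p,\quad t=(1-2p/3)^{-1/2}. \tag{4}$$

The limiting speedup is about $37$ at $p=0.5$ and about $2$ at $p=0.1$.

**Asymmetric Probabilities.** On a path with probability $0.5$ in one direction and $0.4$ in the other, Theorem 4.10 gives $\log\mathrm{Cost}=2m\log1.25+O(\log m)$.

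No systematic bias is needed. Draw the probabilities on a path independently from $\mathrm{Beta}(1/2,1/2)$, the distribution used in the experiments of [1]. Then $V$ is a centered random walk with step variance $2\pi^2/3$, and $\chi\le m^3$ with probability tending to one. By Donsker's theorem, $m^{-1/2}\log\mathrm{Cost}$ converges in distribution to $2\pi\sqrt{2/3}$ times the range of standard Brownian motion on $[0,1]$.

## 6 Conclusion

At high accuracy and with its default weights, Spod-GT saves at most a constant factor in transmissions on networks of bounded degree. It can lose a factor that is polynomial or exponential in the number of clients. With symmetric probabilities, large savings are available on well-connected graphs of high degree, or after reducing the weights to the inverse average resistance.

We have not estimated the horizon at which the leading term takes over. The results are therefore compatible with the gains in [1], which were measured at finite horizons with link-dependent delays.

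## Appendix A: Intermediary Lemmas

Constants $C$ have the dependence stated in Proposition 4.6. Define the quadratic forms

$$\mathsf D_A(f)=\sum_e\hat\phi_i\hat p_ea_e(\partial_ef)^2,\quad \mathsf N_A(f)=\sum_e\hat\phi_i\hat p_eq_ea_e^2(\partial_ef)^2,\quad \mathsf S_A(f)=\|f\|_{\hat\phi}^2-\|\hat Af\|_{\hat\phi}^2 .$$

Define $\mathsf D_B,\mathsf N_B,\mathsf S_B$ by replacing $(\hat\phi_i,a_e,\hat A)$ with $(\hat\pi_j,b_e,\hat B^\top)$ and using the $\hat\pi$-norm. All six forms are nonnegative and vanish on constants. We identify them with their symmetric matrices. Telescoping gives

$$\begin{aligned}\sum_{t\ge0}(\hat A^\top)^t\mathsf S_A\hat A^t&=\Sigma_A:=\operatorname{diag}\hat\phi-\hat\phi\hat\phi^\top,\\ \sum_{t\ge0}\hat B^t\mathsf S_B(\hat B^\top)^t&=\Sigma_B:=\operatorname{diag}\hat\pi-\hat\pi\hat\pi^\top.\end{aligned} \tag{5}$$

**Lemma A.1 (Contraction).** *There is $\rho<1$ such that*

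$$\mathbb E\|\Pi A_{t-1}\cdots A_0\|^2+\mathbb E\|B_{t-1}\cdots B_0\Pi\|^2\le C\rho^t. \tag{6}$$

*Also, $\|(\hat B^\top-I)f\|_{\hat\pi}^2\le\mathsf D_B(f)$. In an $(\omega,\chi)$-regular system, for either subscript,*

$$\mathsf D/\chi\le\mathsf S\le\mathsf D,\qquad \omega\mathsf D/\chi^2\le\mathsf N\le\omega\mathsf D,\qquad \mathsf N\le\tfrac{\chi}{1+\chi}\mathsf S. \tag{7}$$

For the next lemma, put $\epsilon_{e,t}=v_{e,t}-\hat p_e$ and $T_t=\sum_{r+s=t}(\hat B^\top)^s\Lambda(\hat A^\top)^r$.

**Lemma A.2 (Gradient Weights).** *The sequence $(\phi_k,z_k,w_k)$ is stationary and square-integrable. Its $k$th term depends only on links at times $\ge k$ and has mean $(\hat\phi,\hat z,\gamma\mathbf 1)$. Moreover, $z_0=\hat z+z^A+z^B$, and*

$$\phi_0-\hat\phi=-\sum_{t,e}\epsilon_{e,t}\,a_e\phi_{t+1,i}\,(\hat A^\top)^t(u_i-u_j), \tag{8}$$

$$z^A=\sum_s\Pi(\hat B^\top)^s\Lambda(\phi_s-\hat\phi)=-\sum_{t,e}\epsilon_{e,t}\,a_e\phi_{t+1,i}\,\Pi T_t(u_i-u_j), \tag{9}$$

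$$z^B=\sum_{t,e}\epsilon_{e,t}\,b_e(\partial_ez_{t+1})\,\Pi(\hat B^\top)^tu_j. \tag{10}$$

*Terms with distinct $(t,e)$ are uncorrelated. With sums over the links leaving $j$, and $q_e>0$ on those links,*

$$\operatorname{Var}w_{0,j}\ \ge\ \sum_e\hat p_eq_eb_e^2\,\mathbb E(\partial_ez_0)^2\ \ge\ \frac{(\lambda_j\hat\phi_j-\gamma)^2}{\sum_e\hat p_e/q_e}. \tag{11}$$

Let $\mathcal F_k$ be generated by the links and samples before iteration $k$. An *input* is a square-integrable sequence $U_k$ determined by $\mathcal F_k$ and the samples of iteration $k$. Set $U_{-1}=0$.

Let $X^U,Y^U$ solve (1) with $U$ in place of $G$, starting from $X_0^U=0$ and $Y_0^U=U_0$. Put $H^U=Y^U-U$ and

$$\zeta_k^U=\phi_k^\top X_k^U-\eta(z_k-\Lambda\phi_k)^\top H_k^U,\qquad \bar\zeta_k^U=\hat\phi^\top X_k^U-\eta(\hat z-\Lambda\hat\phi)^\top H_k^U .$$

Write $\|U\|_K^2=\frac1K\sum_{k<K}\mathbb E\|U_k\|^2$.

**Lemma A.3 (Response to an Input).** *For every input,*

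$$\|H^U\|_K\le C\|U\|_K,\qquad \|\Pi X^U\|_K\le C\eta\|Y^U\|_K, \tag{12}$$

$$\|Y^U\|_K\le C\big(\|\mathbf 1^\top U\|_K+\|(U_k-U_{k-1})_k\|_K\big). \tag{13}$$

*The bounds (12) also hold for the norm $\sup_k(\mathbb E\|\cdot\|^2)^{1/2}$. Furthermore, $\bar\zeta_k^U=\mathbb E[\zeta_k^U\mid\mathcal F_k]$, and*

$$\zeta_{k+1}^U=\zeta_k^U-\eta w_k^\top U_k, \tag{14}$$

$$\bar\zeta_{k+1}^U=\bar\zeta_k^U-\eta\gamma\mathbf 1^\top U_k+M_k^U, \tag{15}$$

*where $M_k^U=\hat\phi^\top(A_k-\hat A)\Pi X_k^U-\eta\hat z^\top(B_k-\hat B)Y_k^U$ has mean zero given $\mathcal F_k$.*

**Lemma A.4 (Overlap).** *We have $\Omega=\sum_{t\ge0}\operatorname{tr}(\mathsf S_BT_t\mathsf S_AT_t^\top)$.*

*Suppose also that the system is regular and that $\hat A,\hat B^\top$ are reversible. Let $f_l,g_l$ be their nonconstant eigenvectors, orthonormal for $\hat\phi$ and $\hat\pi$ respectively, with eigenvalues $1-\nu_l$ and $1-\nu'_l$. Then*

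$$\Omega\asymp\sum_{l,l'}\frac{c_{ll'}^2}{\nu_l+\nu'_{l'}},\qquad c_{ll'}=\sum_i\lambda_i\hat\phi_i\hat\pi_if_l(i)g_{l'}(i). \tag{16}$$

## Appendix B: Proofs of Intermediary Lemmas

### B.1 Proof of Lemma A.1

The matrix $B_k^\top$ has the same form as $A_k$ on the reversed graph, so it suffices to treat $A_k$.

The form $\mathsf S_A(f)$ is the $\hat\phi$-average of the variance of $f$ under row $i$ of $\hat A$. Computing this variance about $f_i$ gives

$$\mathsf S_A(f)=\mathsf D_A(f)-\|(\hat A-I)f\|_{\hat\phi}^2 .$$

Under row $i$ of $A_0$, the variance is $\sum_{j<l}(A_0)_{ij}(A_0)_{il}(f_j-f_l)^2$. Keep only the pairs containing $i$. If $a_*$ is the least self-weight, this gives

$$\mathsf S_A(f)-\mathsf N_A(f)=\|f\|_{\hat\phi}^2-\mathbb E\|A_0f\|_{\hat\phi}^2\ge a_*\mathsf D_A(f).$$

By strong connectivity, $\mathsf D_A$ vanishes only on constants. Applying the last display to centered $f$ yields $\mathbb E\operatorname{Var}_{\hat\phi}(A_0f)\le\rho\operatorname{Var}_{\hat\phi}(f)$ for some $\rho<1$. Iterating proves (6).

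In a regular system, Cauchy–Schwarz gives $\|(\hat A-I)f\|_{\hat\phi}^2\le(1-1/\chi)\mathsf D_A(f)$. This proves the first part of (7). The second part holds term by term. The third follows from $\mathsf S-\mathsf N\ge(\omega/\chi)\mathsf D\ge\mathsf N/\chi$. ∎

### B.2 Proof of Lemma A.2

The sequence defining $\phi_k$ is a martingale in $t$ of probability vectors. It therefore converges, and its limit has mean $\hat\phi$. The series for $z_k$ converges in $L^2$ by (6). Since $\Pi B_k^\top\Pi=\Pi B_k^\top$,

$$\phi_k=A_k^\top\phi_{k+1},\qquad z_k=\Pi(\Lambda\phi_k+B_k^\top z_{k+1}). \tag{17}$$

Taking expectations shows that $\mathbb Ew_k=\Lambda\hat\phi+(\hat B^\top-I)\mathbb Ez_k$ is a constant vector. Multiplying by $\hat\pi^\top$ identifies the constant as $\gamma$. Hence $\mathbb Ez_k=\hat z$.

In (17), split $A_k$ and $B_k$ into their means and fluctuations, and iterate. This gives (8), (10) and the first formula in (9). The remainders vanish geometrically in $L^2$. Substituting (8) gives the second formula in (9). The coefficient of $\epsilon_{e,t}$ depends only on later links, so distinct terms are uncorrelated.

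Finally,

$$w_0=\Lambda\phi_1+(\hat B^\top-I)z_1+\sum_e\epsilon_{e,0}b_e(\partial_ez_1)u_j. \tag{18}$$

Conditioning on the links after time $0$ gives the first inequality in (11). By (2), $\gamma-\lambda_j\hat\phi_j=\sum_e\hat p_eb_e\partial_e\hat z$, summed over the links leaving $j$. Cauchy–Schwarz and Jensen give the second inequality. ∎

### B.3 Proof of Lemma A.3

Drop the superscript $U$. We have $H_0=0$, $H_{k+1}=B_kH_k+(B_k-I)U_k$ and $\mathbf 1^\top H_k=0$. With $\pi_k=B_{k-1}\cdots B_0\hat\pi$, unrolling gives

$$\begin{aligned}
H_k&=\sum_{s<k}(B_{k-1}\cdots B_{s+1}\Pi)\,(B_s-I)U_s,\\
\Pi X_k&=-\eta\sum_{s<k}(\Pi A_{k-1}\cdots A_{s+1})\,\Lambda B_sY_s,\\
Y_k-\pi_k\mathbf 1^\top U_k&=\sum_{s\le k}(B_{k-1}\cdots B_s\Pi)\,(I-\pi_s\mathbf 1^\top)(U_s-U_{s-1}).
\end{aligned}$$

In each summand, the first bracket is independent of what follows it. Thus (6), Minkowski's inequality and Young's convolution inequality prove (12) and (13). The same argument covers the supremum norm.

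The matrices $X_k,H_k$ are $\mathcal F_k$-measurable, while $\phi_k,z_k$ are independent of $\mathcal F_k$. This gives the conditional expectation.

Since $B_kY_k=H_{k+1}+U_k$,

$$\zeta_{k+1}=\phi_k^\top X_k-\eta\phi_{k+1}^\top\Lambda U_k-\eta z_{k+1}^\top\big(B_kH_k+(B_k-I)U_k\big).$$

By (17), $z_{k+1}^\top B_kH_k=(z_k-\Lambda\phi_k)^\top H_k$, which proves (14). Similarly,

$$\bar\zeta_{k+1}=\hat\phi^\top A_kX_k-\eta\hat\phi^\top\Lambda U_k-\eta\hat z^\top(B_kY_k-U_k).$$

Separating off the means of $A_k,B_k$ and using (2) proves (15). ∎

### B.4 Proof of Lemma A.4

Expanding both copies of $T_t$ produces the terms

$$\operatorname{tr}\big[\mathsf S_B(\hat B^\top)^s\Lambda(\hat A^\top)^r\mathsf S_A\hat A^{r'}\Lambda\hat B^{s'}\big],\qquad r+s=r'+s'.$$

They are absolutely summable, because $\mathsf S_A$ and $\mathsf S_B$ annihilate constants. Fix $\ell=r-r'=s'-s\ge0$ and sum over $s,r'$ using (5). The result is

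$$\operatorname{tr}\big[\hat B^\ell\Sigma_B\Lambda(\hat A^\top)^\ell\Sigma_A\Lambda\big],$$

which is the $\ell$th term of $\Omega$. Transposition handles $\ell<0$.

In the reversible case, insert

$$(\hat A^\ell)_{ij}-\hat\phi_j=\hat\phi_j\sum_l(1-\nu_l)^\ell f_l(i)f_l(j)$$

and its analogue for $\hat B^\top$. This gives $\Omega=\sum_{l,l'}c_{ll'}^2\frac{1+x}{1-x}$, with $x=(1-\nu_l)(1-\nu'_{l'})$.

Both expected matrices have diagonal entries at least $1/\chi$. Hence every $\nu\in\{\nu_l,\nu'_{l'}\}$ satisfies

$$0<\nu\le2-2/\chi,\qquad 1-|1-\nu|\ge\nu/\chi. \tag{19}$$

It follows that $1+x\asymp1$ and $1-x\asymp\nu_l+\nu'_{l'}$. ∎

## Appendix C: Proofs of Propositions

### C.1 Proof of Proposition 4.6

Write $G=\bar G+\Xi$, where $\bar G_k$ holds the exact local gradients. Put

$$\tilde x_k=x_0+\bar\zeta_k^G,\qquad g=\|\nabla F(\tilde x)\|_K,\qquad \varsigma^2=\frac{\kappa\sigma^2}m,\qquad \Phi=\frac\Delta{\alpha K}+\frac{\alpha L\varsigma^2}2 .$$

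All iterates are square-integrable, by induction.

**Disagreement.** By (12), $\|X-\mathbf 1\tilde x\|_K\le C\eta\|G\|_K$. The assumptions give $\|G\|_K\le C(1+g+\|X-\mathbf 1\tilde x\|_K)$. For small $\eta$, therefore,

$$\|G\|_K\le C(1+g),\qquad \|X-\mathbf 1\tilde x\|_K\le C\eta(1+g). \tag{20}$$

By linearity and (15),

$$\tilde x_{k+1}=\tilde x_k-\alpha\big(\nabla F(\tilde x_k)+r_k\big)+W_k+M_k^{\bar G}.$$

Here $r_k=\mathbf 1^\top\bar G_k/m-\nabla F(\tilde x_k)$ and $W_k=\bar\zeta_{k+1}^\Xi-\bar\zeta_k^\Xi$. The last two terms are martingale differences, and $\|r\|_K\le C\eta(1+g)$.

**Link noise.** We have $X_{k+1}-X_k=(A_k-I)\Pi X_k-\eta\Lambda B_kY_k$. Also $\|\bar G_0\|\le C$, because $\|\nabla F(x_0)\|^2\le2L\Delta$. Smoothness, (12), (13) and (20) then give

$$\|M^{\bar G}\|_K\le C\eta\|Y^{\bar G}\|_K\le C\eta(g+\eta+K^{-1/2}). \tag{21}$$

**Sampling noise.** Given all the links, the rows $\xi_{k,i}$ of the matrices $\Xi_k$ are mutually orthogonal in $L^2$. Also, $w_k$ is independent of $\Xi_k$. By (14),

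$$K\|W\|_K^2=\mathbb E\|\bar\zeta_K^\Xi\|^2\le\mathbb E\|\zeta_K^\Xi\|^2=\eta^2\gamma^2\sum_{k<K}\sum_i\kappa_i\,\mathbb E\|\xi_{k,i}\|^2. \tag{22}$$

Assumption 4.2 and (20) yield $\|W\|_K\le\alpha(\varsigma+C(g+\eta))$.

**Upper bound.** Summing the smoothness inequality gives

$$g^2\le\frac{F(x_0)-\mathbb EF(\tilde x_K)}{\alpha K}-\langle\nabla F(\tilde x),r\rangle_K+\frac{L\alpha}2\|\nabla F(\tilde x)+r\|_K^2+\frac L{2\alpha}\|W+M^{\bar G}\|_K^2. \tag{23}$$

Hence $g^2\le\Phi+C\eta(g+g^2+\eta+K^{-1/2})$. We have $\eta+K^{-1/2}\le C\Phi$ and $\eta g\le\sqrt\eta\,(g^2+\eta)$. For small $\eta$, it follows that $g^2\le(1+C\sqrt\eta)\Phi$.

By (20), $\|\nabla F(\hat\phi^\top X)\|_K$ differs from $g$ by at most $C\eta(1+g)$. This proves the stated bound. The minimum of $\Phi$ over $\alpha$ is $\sqrt{2L\Delta\varsigma^2/K}$, attained at $\alpha$ of order $K^{-1/2}$.

**Lower bound.** Take $F_i(x)=Lx^2/2$ on $\mathbb R$, with $x_0=\sqrt{2\Delta/L}$ and independent symmetric noise $\pm\sigma$. It suffices to consider a sequence of horizons and learning rates along which the error on this instance is $O(K^{-1/2})$.

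The fresh noise in $\hat\phi^\top X_{k+1}$ is $-\eta\hat\phi^\top\Lambda B_k\Xi_k$. Every entry of $\hat\phi^\top\Lambda B_k$ is at least $\min_i\lambda_i\hat\phi_i$, so the error is at least $\eta^2/C$. Thus $\eta\to0$, and (20) gives $g^2=O(K^{-1/2})$. Among the last $\lceil K^{3/4}\rceil$ indices below $K$, there is therefore an index $K'$ with $\mathbb EF(\tilde x_{K'})=o(1)$.

At horizon $K'$, the deficit in (22) is $\mathbb E|\zeta_{K'}^\Xi-\bar\zeta_{K'}^\Xi|^2$. This difference is linear in $\Pi X^\Xi_{K'}$ and $\eta H^\Xi_{K'}$, with coefficients independent of them. The supremum version of (12) bounds the deficit by $C\eta^2$. Together with (21), this gives $\|W+M^{\bar G}\|_{K'}=\alpha(\varsigma+o(1))$.

For a quadratic, (23) is an equality. At horizon $K'$, its two middle terms are $o(\eta)$. Since $K'\sim K$, we obtain $g^2\ge(1-o(1))\Phi$. As $\eta^2=o(\Phi)$, the error obeys the same lower bound.

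Finally, the term $k=0$ gives $\inf_\eta\mathrm{Err}_K(\eta)\ge2L\Delta/K$, so $K_\varepsilon\to\infty$. The formulas for $K_\varepsilon$ and Cost follow. ∎

### C.2 Proof of Proposition 4.7

**Consensus weights.** Let $J=\max_i\mathbb E\phi_{0,i}^2/\hat\phi_i$. By (8), (7) and (5),

$$\operatorname{Var}\phi_{0,l}\le J\sum_t\mathsf N_A(\hat A^tu_l)\le J\hat\phi_l\min\Big(\frac\chi{1+\chi},\ \chi\omega\Big).$$

Thus $J\le\hat\phi_{\max}+\frac\chi{1+\chi}J$. It follows that

$$J\le(1+\chi)\hat\phi_{\max},\qquad \mathbb E\|\Lambda(\phi_0-\hat\phi)\|_{\hat\pi}^2\lesssim\omega\hat\phi_{\max}\gamma. \tag{24}$$

**The term $z^A$.** By (9), $\mathbb E\mathsf S_B(z^A)=\sum_t\operatorname{tr}(\mathsf S_BT_t\Psi T_t^\top)$, where

$$\Psi=\sum_e\hat p_eq_ea_e^2\,\mathbb E\phi_{0,i}^2\,(u_i-u_j)(u_i-u_j)^\top .$$

We have $\hat\phi_{\min}\mathsf N_A\preceq\Psi\preceq J\mathsf N_A$. By (7) and Lemma A.4,

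$$\omega\hat\phi_{\min}\Omega\lesssim\mathbb E\mathsf S_B(z^A)\lesssim\omega\hat\phi_{\max}\Omega. \tag{25}$$

**The term $z^B$.** This term uses the same coins as $z^A$, so we must exclude cancellation between them. By (10), (5) and (7),

$$\mathbb E\mathsf S_B(z^B)=\sum_e\hat p_eq_eb_e^2\,\mathbb E(\partial_ez_0)^2\,(\Sigma_B)_{jj}\le\mathbb E\mathsf N_B(z_0)\le\tfrac\chi{1+\chi}\mathbb E\mathsf S_B(z_0). \tag{26}$$

The triangle inequality for the seminorm $(\mathbb E\mathsf S_B)^{1/2}$ gives $\mathbb E\mathsf S_B(z_0)\asymp\mathbb E\mathsf S_B(\hat z+z^A)$. Since $z^A$ is centered, (7) yields

$$\mathbb E\mathsf N_B(z_0)\asymp\omega\big(\mathcal I+\mathbb E\mathsf S_B(z^A)\big). \tag{27}$$

**Combining the bounds.** By (18) and stationarity,

$$\mathcal V=\mathbb E\mathsf N_B(z_0)+\mathbb E\big\|\Lambda(\phi_0-\hat\phi)+(\hat B^\top-I)(z^A+z^B)\big\|_{\hat\pi}^2 .$$

The lower bound follows from (25) and (27). For the upper bound with $\beta=1$, combine $\|(\hat B^\top-I)f\|_{\hat\pi}^2\le\chi\mathsf S_B(f)$ with (24)–(27).

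Suppose now that $\hat B^\top$ is reversible. By (9), the coordinate of $(\hat B^\top-I)z^A$ along an eigenvector with eigenvalue $1-\nu$ is $-\nu\sum_s(1-\nu)^sc_s$. Here $c_s$ is the same coordinate of $\Lambda(\phi_s-\hat\phi)$. By stationarity and (19), its $L^2$ norm is at most $\chi\|c_0\|_{L^2}$. Summing over an orthonormal eigenbasis and using (24) gives

$$\mathbb E\|(\hat B^\top-I)z^A\|_{\hat\pi}^2\lesssim\omega\hat\phi_{\max}\gamma .$$

This proves the bound with $\beta=2$. ∎

## Appendix D: Proofs of Theorems

### D.1 Proof of Theorem 4.8

All in-degrees and out-degrees are at most $\chi$. Let $P_i$ be the sum of $\hat p_e$ over the links touching $i$. Let $\Gamma_i$ consist of $i$ and its in- and out-neighbors, and put $Q_i=\sum_{l\in\Gamma_i}P_l$. We claim that

$$\max_{l\in\Gamma_i}\kappa_l\gtrsim1/Q_i. \tag{28}$$

Given (28), summation and Cauchy–Schwarz yield $m\kappa\gtrsim m^2/\sum_iQ_i\gtrsim m/\bar p$, which is the theorem.

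If $Q_i>1/2$, then (28) follows from $\kappa_l\ge1$. Otherwise, $q_e\ge1/2$ on all links touching $\Gamma_i$. If some $l\in\Gamma_i$ has $|\lambda_l\hat\phi_l-\gamma|\ge\gamma/2$, then (11) gives $\kappa_l\ge1/(8P_l)$.

In the remaining case, $\hat\phi_l\asymp\gamma$ throughout $\Gamma_i$. Stationarity of $\hat\phi$ says

$$\hat\phi_i\sum_{j\ne i}\hat p_{ij}a_{ij}=\sum_{l\ne i}\hat\phi_l\hat p_{li}a_{li}.$$

Hence some incoming link $e=(i,j)$ has $\hat p_e\gtrsim P_i$. Put $y^2=\mathbb E(\partial_ez_0)^2$ and $\tau=\lceil1/(6\chi P_i)\rceil$. Note that $\hat p_e\tau\le1$.

Each of the chains $\hat A$ and $\hat B^\top$ enters or leaves $i$ in one step with probability at most $P_i$. An entry of $(\hat B^\top)^s\Lambda(\hat A^\top)^r$ is the $\lambda$-weighted probability that two independent chains, run for $s$ and $r$ steps, end at the same client. For $r+s=t$, the $(i,i)$ entry is therefore at least $(1-tP_i)/\chi$. The $(i,j)$ and $(j,i)$ entries are at most $tP_i$. So, for $t<\tau$,

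$$(u_i-u_j)^\top T_t(u_i-u_j)\ge(t+1)\Big(\frac1\chi-3tP_i\Big)\ge\frac{t+1}{2\chi}.$$

By (9) and (10), $\mathbb E[\epsilon_{e,t}\,\partial_ez_0]=\hat p_eq_ec_t$, where

$$c_t=-a_e\hat\phi_i(u_i-u_j)^\top T_t(u_i-u_j)+b_e(\partial_e\hat z)\,\partial_e\big((\hat B^\top)^tu_j\big).$$

The last term has absolute value at most $y$. Thus $|c_t|+y\gtrsim\gamma(t+1)$ for $t<\tau$. Bessel's inequality gives $\hat p_eq_e\sum_tc_t^2\le y^2$, so

$$\hat p_e\gamma^2\tau^3\lesssim\hat p_eq_e\sum_{t<\tau}(|c_t|+y)^2\le4y^2 .$$

Finally, (11) gives $\kappa_j\gtrsim\hat p_ey^2/\gamma^2\gtrsim\hat p_e^2\tau^3\gtrsim1/P_i$. This proves (28). ∎

### D.2 Proof of Theorem 4.9

The system is $(\omega,\chi)$-regular with $\omega=1/n_{\min}$. The chain $\hat A=\hat B^\top=I-\operatorname{diag}(n_i)^{-1}\mathcal L$ is reversible, with $\hat\phi_i=\hat\pi_i\propto n_i$. Thus $\hat\pi_i\asymp\gamma\asymp1/m$ and $\kappa-1\asymp\mathcal V/\gamma^2$.

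Let $\bar n$ be the average of the $n_i$. Equation (2) reads $\mathcal L\hat z=\bar n\gamma h$, so

$$\mathcal I=\frac{2\hat z^\top\mathcal L\hat z}{m\bar n}=2\bar n\gamma^2\,\frac{h^\top\mathcal L^+h}{m}.$$

In (16), take $g_l=f_l$. Then $c_{ll}\gtrsim1/m$, and Bessel's inequality gives $\sum_{l'}c_{ll'}^2\lesssim m^{-2}$. Hence $\Omega\asymp m^{-2}\sum_l1/\nu_l$.

By the min–max principle, $\nu_l\asymp\omega\mu_l$, where the $\mu_l$ are the positive eigenvalues of $\mathcal L$ in the same order. Therefore $\Omega\asymp\bar R/(m\omega)$.

Insert both estimates into Proposition 4.7 with $\beta=2$, and divide by $\gamma^2$. The remaining term is $\omega\hat\phi_{\max}/\gamma\lesssim1$. ∎

### D.3 Proof of Theorem 4.10

The system is $(1,\chi)$-regular, and powers of $m$ are absorbed by $\asymp$. Both chains satisfy detailed balance, with

$$\hat\phi_i\propto(1+d_i)e^{V_i},\qquad \hat\pi_i\propto(1+d_i)e^{-V_i}.$$

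Consequently, for every $i$,

$$\hat\phi_i\hat\pi_i\asymp\gamma\asymp\hat\pi_{\min}\asymp e^{-\operatorname{osc}V}.$$

Neighboring entries of each vector are also comparable. We show that $\kappa\asymp\gamma^{-2}$.

**Lower bound.** Choose $j$ with $\hat\phi_j\ge1/m$. By (11),

$$1\lesssim\lambda_j\hat\phi_j\lesssim\gamma+\sqrt{\operatorname{Var}w_{0,j}}\lesssim\gamma\sqrt{\kappa_j}.$$

Hence $\kappa\ge\kappa_j/m\gtrsim\gamma^{-2}$.

**Upper bound.** We have $\kappa-1\le\mathcal V/(\gamma^2\hat\pi_{\min})$. By Proposition 4.7, it suffices to prove $\mathcal I\lesssim\gamma$ and $\Omega\lesssim\gamma$.

The identity $\mathsf D_B(f)=2\langle f,(I-\hat B^\top)f\rangle_{\hat\pi}$ and (2) give

$$\mathcal I=2\sum_i\hat\pi_i(\lambda_i\hat\phi_i-\gamma)\hat z_i\le2\gamma\operatorname{osc}\hat z .$$

Summing increments along a path gives $\operatorname{osc}\hat z\lesssim\sqrt{\mathcal I/\hat\pi_{\min}}$. Hence $\mathcal I\lesssim\gamma$.

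For $\Omega$, take eigenvectors $f,g$ in (16), with parameters $\nu,\nu'$. Normalization and $\mathsf D_A(f)=2\nu$ give

$$|f(i)|\le\hat\phi_i^{-1/2},\qquad |\partial_ef|\lesssim\sqrt{\nu/\hat\phi_i}.$$

The same bounds hold for $g$, with $\hat\pi$ and $\nu'$. Thus $|\partial_e(fg)|\lesssim\sqrt{(\nu+\nu')/\gamma}$ on every link.

Since $f$ has mean zero, some link has $f(i)f(j)\le0$. There $|f(i)|\le|\partial_ef|$, so $|f(i)g(i)|\lesssim\sqrt{\nu/\gamma}$. Following paths from this link yields

$$\max_i|f(i)g(i)|\lesssim\sqrt{(\nu+\nu')/\gamma}.$$

Therefore $c_{ll'}^2\le\gamma^2\max|fg|^2\lesssim\gamma(\nu+\nu')$, and (16) gives $\Omega\lesssim\gamma$.

The claim about Cost follows from $1/\chi\le\bar p\le1$. ∎

## Appendix E: Calculations for the Examples

**One-way ring.** Here $\hat A=\hat B$ is circulant and $\mathcal I=0$. Its nontrivial eigenvalues satisfy $1-|\theta_l|^2=p(1-p/2)(1-\cos(2\pi l/m))$. Hence

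$$\Omega=m^{-2}\sum_{l=1}^{m-1}\frac{1+|\theta_l|^2}{1-|\theta_l|^2}=\Theta(1/p).$$

Proposition 4.7 gives $\kappa=\Theta(m/p)$.

**Ring with chords.** At clients without chords, $h_i\to\frac34(\frac{12}{17}-1)\ne0$. Let $f$ be a tent function of slope one spanning these clients. Then

$$h^\top\mathcal L^+h\ge\frac{(h^\top f)^2}{f^\top\mathcal Lf}\gtrsim\frac{m^3}p .$$

The reverse bound follows from $\|h\|^2=O(m)$ and the spectral gap of the ring. Also $\bar R=O(m/p)$. Theorem 4.9 gives $\kappa=\Theta(m^2/p)$.

**Proof of (4).** Fix $p$, and put $\omega=1/3$ and $s=pq\omega^2$. Multiply $\phi_k,z_k,w_k$ by $m$. By symmetry, the moments

$$\mathsf a=\mathbb E\phi_{0,i}^2,\qquad \mathsf b=\mathbb E[\phi_{0,i}\,\partial_ez_0],\qquad \mathsf c=\mathbb E(\partial_ez_0)^2$$

do not depend on the link $e=(i,j)$.

Let $\mathcal L_1$ be the Laplacian with unit conductances. The fluctuations $(A_0-\hat A)^\top\phi_1$ and $(B_0-\hat B)^\top z_1$ have covariances $2s\mathsf a\mathcal L_1$ and $2s\mathsf cI$. Their cross-covariance is $s\mathsf b\mathcal L_1$.

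Project (17) on a unit eigenvector of $\mathcal L_1$ with eigenvalue $\mu>0$, and put $\theta=1-p\omega\mu$. By stationarity, the second moments of the projections satisfy

$$\begin{aligned}(1-\theta^2)S_{\phi\phi}&=2s\mathsf a\mu,\\ (1-\theta^2)S_{\phi z}&=S_{\phi\phi}+s\mathsf b\mu,\\ (1-\theta^2)S_{zz}&=2S_{\phi z}-S_{\phi\phi}+2s\mathsf c.\end{aligned}$$

Write $\langle\cdot\rangle$ for $1/m$ times the sum over these modes. Then

$$\mathsf a=1+\langle S_{\phi\phi}\rangle,\qquad 2\mathsf b=\langle\mu S_{\phi z}\rangle,\qquad \mathsf c=\langle\mu S_{zz}\rangle .$$

On the ring, $\langle1/\mu\rangle=(m^2-1)/(12m)$, and the Riemann sums $t_m=\langle2/(1+\theta)\rangle$ converge to $t$.

The first moment equation gives $\mathsf a=1/(1-q\omega t_m)$. In the equation for $2\mathsf b$, the coefficient of $\mathsf b$ on the right is $\langle q\omega\mu/(1+\theta)\rangle\le2/3$. Thus $\mathsf b=O(1)$, and $S_{\phi z}=q\mathsf a/(2p\mu)+O(1)$ uniformly in $\mu$. The third equation now gives

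$$\mathsf c=\frac{q\mathsf a}{2p^2\omega}\langle1/\mu\rangle+q\omega t_m\mathsf c+O(1),\qquad\text{so}\qquad 2s\mathsf c=\frac{q^2\mathsf a^2m}{36p}+O(1).$$

Finally, by (18),

$$\kappa=\mathsf a+2s\mathsf c+\big\langle(1-\theta)^2S_{zz}-2(1-\theta)S_{\phi z}\big\rangle=2s\mathsf c\,t_m+O(1).$$

Dividing by $m$ and passing to the limit proves (4). ∎
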